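# A subcubic algorithm for the semidefinite relaxation of sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a covariance matrix of size $n$ and a sparsity target $k$, we study the cost of solving the semidefinite relaxation of sparse PCA due to d'Aspremont, El Ghaoui, Jordan and Lanckriet. Their method reaches absolute accuracy $\epsilon\le 1$ in $O(n^4\sqrt{\log n}/\epsilon)$ operations, and fast matrix multiplication lowers the exponent of $n$ to $13/4$. We describe a randomized first-order method that takes fewer iterations and works mostly with matrices of low rank. Up to logarithms and a factor $n^{o(1)}$, its complexity is $n^{11/4}k^{1/4}/\epsilon+n^{17/6}/\epsilon^{5/6}$. The cost is $\tilde O(n^3/\epsilon)$ for every $k$, and it is subcubic in $n$ when $k\le n^{1-c}$ for a constant $c>0$. Relative accuracy $\eta$ costs $\tilde O(n^{17/6+o(1)}/\eta)$ for every $k$. We assume nothing about eigenvalue gaps or the rank of the solution.

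## 1. Introduction

Sparse principal component analysis looks for a direction of large variance that involves at most $k$ of $n$ variables. Such directions are easier to interpret than ordinary principal components, but finding the best one is NP-hard. The standard convex substitute is the semidefinite relaxation of d'Aspremont, El Ghaoui, Jordan and Lanckriet [1], in which sparsity is imposed by an $l_1$ constraint or by an $l_1$ penalty of weight $\rho$.

The main drawback of this relaxation is its cost. Write $N=n\rho/\epsilon$, where $\epsilon$ is the absolute accuracy. The method of [1] applies Nesterov's smoothing [2] and takes $O(N\sqrt{\log n})$ iterations, each of which forms a matrix exponential. Nemirovski's prox-method [3] behaves similarly. If matrices can be multiplied in $O(n^\omega)$ operations, the total becomes $\tilde O(n^\omega N)$, and any $\omega>9/4$ is now admissible [4]. For $\rho=1$ and moderate accuracy, this is the best earlier worst-case bound that we know of.

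Several other approaches have been studied. Baes, Bürgisser and Nemirovski [5] and d'Aspremont and El Karoui [6] replace the exponential by random sketches, at the price of order $N^2$ or more matrix-vector products. Jambulapati and Tian [7] extend Sherman's area convexity [8] to games of this type, but their iteration bound here is still at least of order $N$. Garber and Kaplan [9] obtain low-rank iterations under strict complementarity and a warm start. General interior-point methods such as [10] depend logarithmically on $1/\epsilon$, but they handle linear systems in order $n^2$ unknowns, and their bounds are at least $n^{2\omega}$. Two recent algorithms avoid solving the full relaxation. Kumar, Sarkar, Tian and Zhang [11] assume a sparse leading eigenvector, and Iakovidis and Pensia [12] solve a bicriteria certification problem in time $O(n^2+nk^{O(\log k)})$.

In this paper we reduce both the number of iterations and their average cost. The table gives the bounds for $\rho=1$ and $\epsilon\le1$, omitting logarithms and, in the last line, factors $n^{o(1)}$. The general statement is Theorem 7.

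| | Method of [1] | This paper |
|---|---|---|
| Iterations | $n/\epsilon$ | $\sqrt{nk}/\epsilon+(n/\epsilon)^{2/3}$ |
| Operations, classical multiplication | $n^4/\epsilon$ | $n^{7/2}/\epsilon$ |
| Operations, fast multiplication | $n^{13/4}/\epsilon$ | $n^{11/4}k^{1/4}/\epsilon+n^{17/6}/\epsilon^{5/6}$ |

For the penalized relaxation, $k$ is any bound on the $l_1$ norm of an optimal solution. The choice $k=n$ is always valid and gives $\tilde O(n^3/\epsilon)$. For the constrained relaxation, with variances at most one, $k$ is simply the sparsity target. When $k\le n^{1-c}$, the total is smaller than the cost of writing down the $n/\epsilon$ dense iterates of the earlier method.

The method has two ingredients. The first is a weighted norm that adapts to the unknown support. Every increase of the weights comes with a rank-one correction, which lowers a potential by enough to pay for the increase. The weights in turn certify that all the corrections together have little effect on sparse solutions. The second ingredient is a ladder of spectral penalties, each of which bounds the rank of the gradient of the one above it. Gradients of high rank are needed only rarely.

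We borrow several tools. Weights that depend on the other player's iterate appear in [7, 8], and reweighting steps counted by an energy argument appear in the width reduction of [13]. Updating blocks at different rates around a mixture of proximal centers is due to Zhang and Jaillet [14]. Our basic step is a variant of Tseng's [15]. The linear algebra combines lazy low-rank updates of an inverse [16], randomized subspace iteration [17] and shift-and-invert preconditioning [18]. As in [1], we count operations in exact arithmetic. We do not study rounding errors and we report no experiments.

Section 2 recalls the relaxation and reduces it to a decision problem. Section 3 describes the algorithm and bounds the number of iterations. Section 4 implements the iterations and derives the complexity. Section 5 applies the result to the constrained relaxation.

### Notation

We write $\mathbf S^n$ for the symmetric matrices of size $n\ge2$, and $\Delta_n=\{X\succeq0:\operatorname{Tr}X=1\}$. The inner product is $\langle X,Y\rangle=\operatorname{Tr}(XY)$. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise, $\|X\|_F$ is the Frobenius norm and $\|X\|$ is the spectral norm.

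We write $X=X_+-X_-$ for the decomposition into positive and negative semidefinite parts. The map $X\mapsto X_+$ is nonexpansive in the Frobenius norm. The quantity $\|X_+\|_F$ is the distance to the negative semidefinite cone, so it is subadditive and monotone.

An operation is an arithmetic operation, a comparison, a square root or a Gaussian sample. We fix $\omega\in(2,3]$ such that matrices of size $n$ can be multiplied in $O(n^\omega)$ operations. Inversion, Cholesky factorization and testing positive definiteness then have the same cost, by block recursion (see [19]). The symbol $\tilde O$ hides powers of $\log\big(n(\|A\|_F+n\rho)/(\epsilon\alpha)\big)$, where $A$ is the input matrix and $\alpha$ is the failure probability.

## 2. Semidefinite Relaxation

### 2.1. Constrained and Penalized Forms

Let $A\in\mathbf S^n$ and $1\le k\le n$. The relaxation of [1] is

$$
v=\max\{\langle A,X\rangle:\ X\in\Delta_n,\ \|X\|_1\le k\}. \tag{1}
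$$

The complexity bound of [1] concerns its penalized form

$$
\max_{X\in\Delta_n}\ \langle A,X\rangle-\rho\|X\|_1\;=\;\min_{\|U\|_\infty\le\rho}\ \lambda_{\max}(A+U). \tag{2}
$$

Given $0<\epsilon\le n\rho$, we will compute $X\in\Delta_n$ and $U\in\mathbf S^n$ such that

$$
\|U\|_\infty\le\rho+\epsilon/k,\qquad \lambda_{\max}(A+U)\le\langle A,X\rangle-\rho\|X\|_1+\epsilon. \tag{3}
$$

For every $X'\in\Delta_n$ with $\|X'\|_1\le k$, we then have

$$
\langle A,X'\rangle-\rho\|X'\|_1\le\langle A+U,X'\rangle+\epsilon\le\langle A,X\rangle-\rho\|X\|_1+2\epsilon .
$$

Thus $X$ is $2\epsilon$-optimal in (2) whenever some optimal solution has $l_1$ norm at most $k$. This always holds for $k=n$, because $\|X'\|_1\le n\|X'\|_F\le n$. In that case, clipping the entries of $U$ to $[-\rho,\rho]$ moves it by at most $\epsilon$ in spectral norm, and yields a feasible pair with duality gap at most $2\epsilon$.

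### 2.2. A Decision Problem

After scaling we may assume $\rho=1/n$, so that $N=1/\epsilon\ge1$. The box $\mathcal Q=\{U\in\mathbf S^n:\|U\|_\infty\le1/n\}$ then lies in the unit Frobenius ball. Given $B\in\mathbf S^n$, the *decision problem* asks for one of the following:

- a *witness*, which is a matrix $\Sigma\succeq0$ with $\langle B,\Sigma\rangle>\|\Sigma\|_1/n$;
- a matrix $U\in\mathbf S^n$ with $\|U\|_\infty\le1/n+\epsilon/k$ and $B+U\preceq\epsilon I$.

Take $B=A-\lambda I$ and accuracy $\epsilon/2$. A witness gives $X=\Sigma/\operatorname{Tr}\Sigma$ with objective value above $\lambda$ in (2). The other outcome gives $\lambda_{\max}(A+U)\le\lambda+\epsilon/2$.

We bisect on $\lambda\in[-\|A\|_F-\rho,\|A\|_F]$, starting with $X=e_1e_1^T$ at the left end and $U=0$ at the right end. When the interval has length at most $\epsilon/2$, the matrices at its ends satisfy (3). It therefore suffices to solve $\tilde O(1)$ decision problems.

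## 3. Algorithm

We use the parameters

$$
r=\min\{n/k,\,N^{2/3}\},\qquad \beta=r^{-1/2},\qquad \ell=\lceil\log_2n\rceil+1,\qquad T=\lceil9\beta\ell N\rceil,
$$

and the thresholds $\tau_j=2\beta(\ell-j)$ for $j=-1,0,\dots,\ell-1$. The algorithm builds a piecewise constant path $V(\cdot)$ in $\mathcal Q$ and a list of unit vectors $u$, which we call *corrections*. At time $t\le T$ it holds the matrix

$$
Z=tB+\int_0^tV-\beta\sum_u uu^T. \tag{4}
$$

Its aim is to keep $\lambda_{\max}(Z)=O(\beta\ell)$ until time $T$.

### 3.1. Spectral Penalties

Eigenvalues above the highest threshold $\tau_{-1}$ are penalized exponentially. Let $\phi(x)=e^{x_+}-1-x_+$, and define

$$
\Phi(Z)=\beta^2\operatorname{Tr}\phi\Big(\frac{Z-\tau_{-1}I}{\beta}\Big),\qquad Y(Z)=\exp\Big(\frac{(Z-\tau_{-1}I)_+}{2\beta}\Big).
$$

The gradient is $\nabla\Phi(Z)=\beta(Y(Z)^2-I)\succeq0$. Each lower threshold $\tau_j$ carries a quadratic penalty, called *level* $j$, whose gradient is a multiple of $(Z-\tau_jI)_+$.

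**Lemma 1.** *For all $Z,Z'\in\mathbf S^n$ and every unit vector $u$,*

$$
\Phi(Z')-\Phi(Z)\le\langle\nabla\Phi(Z'),Z'-Z\rangle-\beta^2\|Y(Z')-Y(Z)\|_F^2, \tag{5}
$$

$$
\Phi(Z-\beta uu^T)-\Phi(Z)\le\beta^2\big(1-\tfrac35\,u^TY(Z)^2u\big). \tag{6}
$$

*Proof.* For real $a,b$ we claim

$$
\phi(a)-\phi(b)-\phi'(b)(a-b)\ge(e^{a_+/2}-e^{b_+/2})^2 .
$$

Replacing $a,b$ by $a_+,b_+$ does not increase the left side. For $a,b\ge0$, the left side minus the right side is $2e^b(e^z-1-z)\ge0$, where $z=(a-b)/2$. This proves the claim.

Let $(a_i,x_i)$ and $(b_j,y_j)$ be orthonormal eigenpairs of $(Z-\tau_{-1}I)/\beta$ and $(Z'-\tau_{-1}I)/\beta$. Summing the claim for $(a_i,b_j)$ with weights $\beta^2(x_i^Ty_j)^2$ gives (5).

Now put $H=(Z-\tau_{-1}I)_+/\beta$. The function $\phi$ is nondecreasing and $\phi(x)\le e^x-1-x$. Hence

$$
\beta^{-2}\Phi(Z-\beta uu^T)\le\operatorname{Tr}e^{H-uu^T}-n-\operatorname{Tr}H+1 .
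$$

The Golden–Thompson inequality $\operatorname{Tr}e^{M+M'}\le\operatorname{Tr}(e^Me^{M'})$ bounds the first term by $\operatorname{Tr}e^H-(1-1/e)u^Te^Hu$. Since $e^H=Y(Z)^2$ and $1-1/e\ge3/5$, we obtain (6). ∎

The same summation over eigenpairs shows that a Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm.

### 3.2. First-Order Scheme

Let $t_0$ be the largest integer power of two with $t_0\le1/2$ and $t_0\|B\|_F\le\beta$. The *breakpoints* are $t_0,2t_0,\dots,1/2$ and $1,2,3,\dots,T$. Put

$$
m_0=12T+24\ell r+1+\log_2(1/t_0),\qquad \xi=\frac1{2m_0},\qquad \delta=\frac{\xi}{\|B\|_F+31\ell}.
$$

Note that $\delta\le\beta\le1$. An *estimate* of a positive semidefinite matrix is a positive semidefinite matrix within Frobenius distance $\delta$ of it.

We first compute an estimate $P$ of $B_+$, and return it if it is a witness. Otherwise $b=\|B_+\|_F$ satisfies

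$$
b^2-\delta\|B\|_F\le\langle B,P\rangle\le\|P\|_1/n\le\|P\|_F\le b+\delta .
$$

Thus $b^2\le b+1$, and from now on we may assume $\|B_+\|_F\le2$.

Besides $Z$, the algorithm keeps a point $U\in\mathcal Q$, a candidate witness $\Sigma$, two matrices $P_j,F_j$ for each level $j=0,\dots,\ell-1$, and weights $w_i\ge1$. With $W=\operatorname{diag}(w)$, the weights define the norm

$$
\|V\|_w^2=\operatorname{Tr}(VWV)=\sum_{a,b}\frac{w_a+w_b}2V_{ab}^2 .
$$

We start at $t=t_0$, with $V=0$ on $[0,t_0]$, $Z=t_0B$, $W=I$ and $U=\Sigma=P_j=F_j=0$.

**Repeat:**

1. Either find a unit vector $u$ with $u^TY(Z)^2u\ge9u^TWu$, or establish that $Y(Z)^2\preceq16W$. In the first case, make the correction
$$
Z\leftarrow Z-\beta uu^T,\qquad w_i\leftarrow w_i(1+ku_i^2)\quad(i=1,\dots,n),
$$
and repeat this step.

2. Let $X$ be an estimate of $\nabla\Phi(Z)$. Let $\bar\sigma$ be the smaller of $1/9$ and the time to the next breakpoint. For $0\le\sigma\le\bar\sigma$, define
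$$
V_\sigma=\arg\min_{V\in\mathcal Q}\ \sigma\langle X,V\rangle+\frac\sigma2\sum_j2^{-j}\|V-F_j\|_F^2+\frac12\|V-U\|_w^2,
$$
the *trial matrix* $Z_\sigma=Z+\sigma(B+V_\sigma)$, and $\gamma_\sigma=\|Y(Z_\sigma)-Y(Z)\|_F$. Choose $\sigma$ such that $\gamma_\sigma\le1$ and either $\sigma=\bar\sigma$ or $\gamma_\sigma\ge1/2$. With $X'$ an estimate of $\nabla\Phi(Z_\sigma)$, set
$$
U\leftarrow\arg\min_{V\in\mathcal Q}\ \sigma\langle X'-X,V\rangle+\frac12\|V-V_\sigma\|_w^2 .
$$
Extend the path by $V_\sigma$ on $(t,t+\sigma]$. Set $Z\leftarrow Z_\sigma$, $\Sigma\leftarrow\Sigma+\sigma X'$ and $t\leftarrow t+\sigma$.

3. *Refresh* every level $j$ for which $t$ is a multiple of $2^j$. To do so, let $C$ be the mean of the path over $[t-2^j,t]$ and let $P$ be an estimate of $2^{-j}(Z-\tau_jI)_+$. Set, in this order,
$$
F_j\leftarrow C-2P+P_j,\qquad P_j\leftarrow P,\qquad\Sigma\leftarrow\Sigma+P .
$$

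4. If $\Sigma$ is a witness, return it.

**Until** $t=T$.

Both minimizations in Step 2 separate over the entries and are solved by clipping. A valid $\sigma$ exists because $\gamma_\sigma$ is continuous and $\gamma_0=0$. We call an iteration *short* if $\sigma<\bar\sigma$.

### 3.3. Convergence

Let $n_c$ and $n_s$ count the corrections and short iterations made so far. We show by induction that

$$
\Phi(Z)+\frac1n\sum_i(w_i-1)+\beta^2\Big(n_c+\frac{n_s}8\Big)+\frac14\sum_j\|P_j\|_F^2\le3\ell \tag{7}
$$

after every correction, and after every iteration that returns no witness. Initially the left side is zero. We first record what (7) implies for the next move.

**Lemma 2.** *Suppose that (7) holds. Then $Z\preceq5\beta\ell I$, and every trial matrix with $\gamma_\sigma\le1$ satisfies $Z_\sigma\preceq6\beta\ell I$. Moreover, if $Z'$ is $Z$ or any trial matrix, then*

$$
\|(Z'-\tau_jI)_+\|_F\le7\sqrt\ell\,2^j\qquad(0\le j\le\ell-1), \tag{8}
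$$

*and for $-1\le j\le\ell-1$ the matrix $Z'$ has at most $196\,\ell r4^j$ eigenvalues above $\tau_j-\beta$.*

*Proof.* The number $h=\|(Z-\tau_{-1}I)_+\|/\beta$ satisfies $e^h-1-h\le3\ell r\le3\ell n$. Hence $h\le\max\{2,\ln(6\ell n)\}\le2\ell$, and $\lambda_{\max}(Z)\le\beta(4\ell+2)\le5\beta\ell$. If $\gamma_\sigma\le1$, then $\|Y(Z_\sigma)\|\le2e^\ell$, so $\lambda_{\max}(Z_\sigma)\le\beta(4\ell+2+2\ln2)\le6\beta\ell$.

Let $Z''$ be the value of $Z$ at the last refresh of level $j$, or zero if there was none. By (7), $\|(Z''-\tau_jI)_+\|_F\le2^j(\sqrt{12\ell}+\delta)$. The time between $Z''$ and $Z'$ is some $\theta\le2^j$. Corrections only decrease $Z$, so $Z'\preceq Z''+\theta(B+C)$ for some $C\in\mathcal Q$. Since $\|B_+\|_F+\|C\|_F\le3$, we get (8).

For $j\le\ell-2$ we have $\tau_j-\beta=\tau_{j+1}+\beta$. By (8) for level $j+1$, at most $49\ell4^{j+1}/\beta^2$ eigenvalues exceed this value. For $j=\ell-1$ the stated bound is larger than $n$. ∎

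Fix an arbitrary $U^*\in\mathcal Q$. Define the energy

$$
\mathcal E=\Phi(Z)+\frac12\|U-U^*\|_w^2+\frac1n\sum_i(w_i-1),
$$

which is initially at most $1/2$. We examine the steps in turn.

**Step 1.** A correction increases $\sum_iw_i$ by $k\,u^TWu$. Each row of $U-U^*$ has squared norm at most $4/n$. The last two terms of $\mathcal E$ therefore grow by at most

$$
(3k/n)\,u^TWu\le3\beta^2u^TWu .
$$

By (6), the first term changes by at most $\beta^2(1-\frac{27}5u^TWu)$. Since $u^TWu\ge1$, every correction lowers $\mathcal E$ by at least $\beta^2$.

**Step 2.** Write $Y=Y(Z)$, $\Theta=Y(Z_\sigma)-Y$ and $\gamma=\|\Theta\|_F\le1$. Then

$$
\nabla\Phi(Z_\sigma)-\nabla\Phi(Z)=\beta(Y\Theta+\Theta Y+\Theta^2).
$$

For symmetric $M$, Step 1 guarantees $\|YM\|_F\le4\|M\|_w$. Also $\|M\|\le\|M\|_F\le\|M\|_w$. Hence

$$
\langle\nabla\Phi(Z_\sigma)-\nabla\Phi(Z),M\rangle\le\beta(8\gamma+\gamma^2)\|M\|_w\le9\beta\gamma\|M\|_w .
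$$

Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_w$. Since $\sigma\le1/9$, we get $\sigma\|X'-X\|_*\le\beta\gamma+\delta$.

Write $V=V_\sigma$ and $G=\sum_j2^{-j}(V-F_j)$, and let $U'$ be the new value of $U$. The optimality condition for $V$ gives

$$
\sigma\langle X+G,V-U^*\rangle\le\tfrac12\|U-U^*\|_w^2-\tfrac12\|V-U^*\|_w^2 .
$$

Projection onto $\mathcal Q$ in the norm $\|\cdot\|_w$ is nonexpansive, so

$$
\tfrac12\|U'-U^*\|_w^2\le\tfrac12\|V-U^*\|_w^2-\sigma\langle X'-X,V-U^*\rangle+\tfrac12(\beta\gamma+\delta)^2 .
$$

Finally, (5) gives

$$
\Phi(Z_\sigma)-\Phi(Z)\le\sigma\langle X',B+V\rangle-\beta^2\gamma^2+\delta(\|B\|_F+1).
$$

We add these three inequalities and use $\frac12(\beta\gamma+\delta)^2\le\frac12\beta^2\gamma^2+2\delta$. The new energy $\mathcal E'$ satisfies

$$
\mathcal E'-\mathcal E+\sigma\langle G,V-U^*\rangle+\tfrac12\beta^2\gamma^2\le\sigma\langle X',B+U^*\rangle+\xi. \tag{9}
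$$

**Step 3.** The terms $\sigma\langle G,V-U^*\rangle$ in (9) add up to $\sum_jI_j$, where

$$
I_j=2^{-j}\int_0^t\langle V(s)-F_j(s),\,V(s)-U^*\rangle\,ds .
$$

Here $F_j(s)$ is the value of $F_j$ in force at time $s$. The integrand vanishes on $[0,t_0]$.

Fix $j$. Let $C^i,P^i,F^i$ be the matrices computed at the $i$th refresh of this level, with $C^0=P^0=P^{-1}=F^0=0$. Let $Z^i$ be the value of $Z$ at that moment, with $Z^0=0$, and put $\bar P^i=2^{-j}(Z^i-\tau_jI)_+$. Since $Z^i\preceq Z^{i-1}+2^j(B+C^i)$,

$$
\|\bar P^i\|_F^2=2^{-j}\langle\bar P^i,Z^i-\tau_jI\rangle\le\langle\bar P^i,\bar P^{i-1}+B+C^i\rangle .
$$

By (8), $\|\bar P^i\|_F\le7\sqrt\ell$. Passing to the estimates therefore costs at most $\delta(\|B\|_F+28\sqrt\ell+3)\le\xi$. With $D^i=P^i-P^{i-1}$, we obtain

$$
\langle P^i,D^i\rangle\le\langle P^i,B+C^i\rangle+\xi. \tag{10}
$$

Put $M^i=C^i-U^*-D^i$ and $g_i=\frac12\|M^i\|_F^2+\frac12\|P^i\|_F^2$. Then

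$$
F^i-U^*=M^i-P^i,\qquad C^i-F^{i-1}=M^i-M^{i-1}+P^i .
$$

The integrand of $I_j$ is convex in $V(s)$. By Jensen's inequality, the $i$th complete interval of length $2^j$ contributes at least

$$
\langle C^i-F^{i-1},C^i-U^*\rangle=\langle M^i-M^{i-1},M^i+D^i\rangle+\langle P^i,C^i-U^*\rangle .
$$

Completing the square shows that the first term on the right is at least

$$
\tfrac12\|M^i\|_F^2-\tfrac12\|M^{i-1}\|_F^2-\tfrac12\|D^i\|_F^2 .
$$

By (10), the second term is at least

$$
\tfrac12\|P^i\|_F^2-\tfrac12\|P^{i-1}\|_F^2+\tfrac12\|D^i\|_F^2-\langle P^i,B+U^*\rangle-\xi .
$$

The contribution is thus at least $g_i-g_{i-1}-\langle P^i,B+U^*\rangle-\xi$.

It remains to treat the incomplete interval after the last refresh, say the $p$th. There $L=V(s)-U^*$ satisfies $\|L\|_F\le2$, and the integrand plus $g_p$ equals

$$
\tfrac12\|M^p-L\|_F^2+\|\tfrac12P^p+L\|_F^2+\tfrac14\|P^p\|_F^2-\tfrac12\|L\|_F^2\ \ge\ \tfrac14\|P^p\|_F^2-2 .
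$$

The same lower bound holds for $g_p$ alone. The interval has length at most $2^j$, so by averaging the bound also holds for $g_p$ plus the contribution of this interval. Since $g_0\le1/2$, we conclude that

$$
I_j\ge\frac14\|P_j\|_F^2-\frac52-\sum_{i=1}^p\big(\langle P^i,B+U^*\rangle+\xi\big). \tag{11}
$$

**Number of iterations.** An iteration that is not short has length $1/9$ or ends at a breakpoint. There are at most $10T+\log_2(1/t_0)$ of these. By the induction hypothesis, there are at most $24\ell r+1$ short iterations, including the current one. There are at most $2T$ refreshes. The errors $\xi$ therefore add up to at most $m_0\xi=1/2$.

We now sum (9) over all iterations, add the decreases from Step 1, and apply (11). The left side of (7) is then at most

$$
\tfrac12+\tfrac52\ell+\tfrac12+\langle\Sigma,B+U^*\rangle .
$$

Choose $U^*_{ab}=-\operatorname{sgn}(\Sigma_{ab})/n$. If $\Sigma$ is not a witness, the last term is nonpositive. As $\ell\ge2$, this proves (7) and completes the induction.

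In particular, there are at most $3\ell r$ corrections. Since $r\le N/\sqrt r$, the total number of iterations and corrections is $\tilde O(N/\sqrt r)$.

**Stopping criterion.** Suppose that time $T$ is reached without a witness. By (7), $w_i\le n(1+3\ell)\le4^\ell$. Since $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$,

$$
\sum_u\min\{1,ku_i^2\}\le\log_2w_i\le2\ell\qquad(i=1,\dots,n). \tag{12}
$$

Split each correction as $u=u'+u''$, where $u'$ keeps the coordinates with $ku_i^2>1$. Then $uu^T\preceq2u'u'^T+2u''u''^T$.

The matrix $u'u'^T$ is dominated by the coordinate projector on the support of $u'$. Hence (12) gives $\sum_uu'u'^T\preceq2\ell I$. The matrix $E=2\beta\sum_uu''u''^T$ is positive semidefinite, and by (12) its diagonal entries are at most $4\beta\ell/k$. Hence $\|E\|_\infty\le4\beta\ell/k$.

We return

$$
U_{\rm out}=\frac1T\Big(\int_0^TV-E\Big).
$$

By (4) and Lemma 2, $T(B+U_{\rm out})\preceq Z+4\beta\ell I\preceq9\beta\ell I$. The choice of $T$ gives $B+U_{\rm out}\preceq\epsilon I$ and $\|U_{\rm out}\|_\infty\le1/n+\epsilon/k$. This solves the decision problem.

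## 4. Low-Rank Implementation

Lemma 2 shows that the frequently computed gradients have low rank. We now compute them at a matching cost. Put

$$
\mathcal M(q)=n^2\min\{q,n\}^{\omega-2}.
$$

By splitting into square blocks, a matrix product with dimensions $n,n,q$ in any order, where $q\le n$, costs $O(\mathcal M(q))$.

Every randomized call below uses fresh samples and fails with probability at most $\alpha'$. We take $\alpha'$ to be $\alpha$ divided by a bound on the number of calls, and analyze runs in which no call fails. A run that exceeds its operation budget is aborted.

### 4.1. Subspace Iteration

The following estimate is standard [17]. Let $\kappa=4(n/\alpha')^3$.

**Lemma 3.** *Let $M\succ0$ have at most $q<n$ eigenvalues above $b$. Let $\Omega$ be a standard Gaussian $n\times q$ matrix, and let $\Pi$ be the orthogonal projector on the range of $M^d\Omega$. With probability at least $1-\alpha'$, we have $\|(I-\Pi)M^d\|\le\kappa b^d$.*

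*Proof.* Work in an eigenbasis of $M$, with eigenvalues in decreasing order. Split $\Omega$ into its first $q$ rows $\Omega_1$ and the remaining rows $\Omega_2$. The matrix $M^d\Omega\Omega_1^{-1}[\,I\ \ 0\,]$ is annihilated by $I-\Pi$. It differs from $M^d$ by at most $b^d(1+\|\Omega_2\|_F\|\Omega_1^{-1}\|_F)$ in spectral norm.

By Markov's inequality, $\|\Omega_2\|_F^2\le2n^2/\alpha'$ except with probability $\alpha'/2$. The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|g|$ with $g$ standard normal. All these norms are thus at most $2n/\alpha'$, except with probability $\alpha'/2$. The bound follows. ∎

We obtain $\Pi=QQ^T$, with $Q^TQ=I$, from a Cholesky factorization of the Gram matrix of $M^d\Omega$. When $q\ge n$ we take $Q=I$.

**Lemma 4.** *Let $D\in\mathbf S^n$ have at most $q$ singular values above $\beta/2$. In $\tilde O(\mathcal M(q))$ operations we can find $Q$, with at most $q$ orthonormal columns, such that $\Gamma=Q^TDQ$ satisfies $\|D-Q\Gamma Q^T\|\le2\beta$.*

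*Proof.* Apply Lemma 3 to $M=I+4D^2/\beta^2$, with $b=2$ and $d=\lceil\log_2\kappa\rceil$. If $x$ is a unit vector with $\Pi x=0$, then $(x^TMx)^d\le x^TM^dx\le4^d$. Hence $\|D(I-\Pi)\|\le\beta$. Now use $D-\Pi D\Pi=D(I-\Pi)+(I-\Pi)D\Pi$. ∎

### 4.2. Maintaining a Preconditioner

Put $s_0=9\beta\ell$ and $s=44\beta\ell$. The drift $tB$ in (4) may have full rank and large norm, so we remove it by rescaling. During a phase $K\le t\le2K$, where $K$ is an integer power of two, let

$$
\hat Z=\frac KtZ=K(B+\bar V_t)-\frac{K\beta}t\sum_uuu^T,
$$

where $\bar V_t$ is the mean of the path on $[0,t]$. The same definition applies to trial matrices.

For times $t'\le t$ in one phase, $K\|\bar V_t-\bar V_{t'}\|_F\le2(t-t')$. The corrections span a space of dimension at most $3\ell r$. The difference between the two values of $\hat Z$ therefore has at most

$$
16r(t-t')^2+3\ell r \tag{13}
$$

singular values above $\beta/2$.

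A *record* consists of $\hat Z$, an approximation $\tilde Z$, and the inverses of $s_0I-\tilde Z$ and $sI-\tilde Z$, both positive definite. To *update* a record to a later value of $\hat Z$, we apply Lemma 4 to the difference and add $Q\Gamma Q^T$ to $\tilde Z$. This increases $\|\tilde Z-\hat Z\|$ by at most $2\beta$.

Let $R$ be either stored inverse, and put $C=Q^TRQ$. We have

$$
\min\{x^TR^{-1}x:\ Q^Tx=y\}=y^TC^{-1}y .
$$

So $R^{-1}-Q\Gamma Q^T$ is positive definite exactly when $C^{-1}-\Gamma$ is. In that case the Woodbury formula gives its inverse as

$$
R+RQ\,\Gamma(I-C\Gamma)^{-1}Q^TR .
$$

An update of rank $q$, including this test, thus costs $\tilde O(\mathcal M(q))$.

On arrival at a breakpoint $t$, including $t_0$, we store a record as follows.

- If $t$ is a power of two, a new phase begins with $K=t$. We take $\tilde Z=\hat Z$ and invert directly.
- If $t$ is any other multiple of $2^{\ell-1}$, we also take $\tilde Z=\hat Z$ and invert directly.
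- Otherwise, let $2^j$ be the largest power of two dividing $t$. We update the record of time $t-2^j$, which belongs to the same phase. By (13), this costs $\tilde O(\mathcal M(r4^j))$.

Since $2^{j+1}$ divides $t-2^j$, every stored record is at most $\ell-1$ updates away from a direct inversion. By Lemma 2, it has $\tilde Z\preceq8\beta\ell I$, so both shifted matrices are indeed positive definite.

**Lemma 5.** *Let $Z'$ be the current matrix or a trial matrix. In $\tilde O(\mathcal M(r))$ operations we can either establish that $\lambda_{\max}(Z')>6\beta\ell$, or establish that $S=sI-Z'\succeq(s/2)I$ and find $R$ with $\frac12S^{-1}\preceq R\preceq3S^{-1}$.*

*Proof.* Update a copy of the latest record, which is at most one time unit old. This gives $\tilde Z$ with $\|\tilde Z-\theta Z'\|\le2\beta\ell$, where $\theta\in[1/2,1]$ is the rescaling factor.

If $s_0I-\tilde Z$ is not positive definite, then $\lambda_{\max}(Z')\ge7\beta\ell$. Otherwise $\lambda_{\max}(Z')\le22\beta\ell=s/2$. In this case $sI-\theta Z'=(1-\theta)sI+\theta S$ lies between $\frac12S$ and $\frac32S$. Also $2\beta\ell I\preceq S/11$. Hence $\frac13S\preceq sI-\tilde Z\preceq2S$, and we take $R=(sI-\tilde Z)^{-1}$. ∎

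### 4.3. Computing Positive Parts

For a matrix $H\in\mathbf S^q$, we use Newton's iteration for $\sqrt{H^2}$:

$$
H_0=(1+\|H\|_F)I,\qquad H_{i+1}=\tfrac12(H_i+H^2H_i^{-1}).
$$

The iterates are positive definite and commute with $H$. For scalars $y>0$ and $0\le a\le y$,

$$
0\le\tfrac12(y+a^2/y)-a=\frac{(y-a)^2}{2y}\le\frac{y-a}2 .
$$

Therefore $(H+H_i)/2$ is positive semidefinite and within $2^{-i}(1+\|H\|_F)$ of $H_+$ in spectral norm. Each iteration costs $O(q^\omega)$. In particular, the initial estimate of $B_+$ costs $\tilde O(n^\omega)$.

**Lemma 6.** *Let $Z',S,R$ be as in the second outcome of Lemma 5. Let $0\le\tau\le s/2$, and suppose that $Z'$ has at most $q$ eigenvalues above $\tau-\beta$. Let $\delta'\in(0,1)$ satisfy $\log(1/\delta')=\tilde O(1)$. In $\tilde O(\mathcal M(q))$ operations we can find $Q$, with at most $q$ orthonormal columns, and $\Gamma\succeq0$ such that*

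$$
\|Q\Gamma Q^T-(Z'-\tau I)_+\|_F\le\delta' .
$$

*Proof.* Consider the truncated Neumann series

$$
M=\sum_{i=0}^{p-1}(I-RS/3)^i\,R/3 .
$$

It can be applied to $q$ vectors in $O(p\mathcal M(q))$ operations. We have $S^{1/2}MS^{1/2}=I-(I-S^{1/2}RS^{1/2}/3)^p$. Hence $M$ is symmetric, and $(1-\nu)S^{-1}\preceq M\preceq S^{-1}$ with $\nu=(5/6)^p$. For $\nu\le1/2$, the matrix $Z^\circ=sI-M^{-1}$ satisfies $0\preceq Z'-Z^\circ\preceq2\nu S$.

Put $H=Z^\circ-\tau I$, and let $\Pi_+$ be the projector on its positive eigenspace. At most $q$ eigenvalues of $M$ exceed $1/(s-\tau+\beta)$. On the range of $\Pi_+$, the eigenvalues of $M$ are at least $1/(s-\tau)$. The projector $\Pi$ of Lemma 3 therefore satisfies

$$
\|(I-\Pi)\Pi_+\|\le\|(I-\Pi)M^d\|\,\|M^{-d}\Pi_+\|\le\zeta:=\kappa(1+\beta/s)^{-d}.
$$

It follows that $\|\Pi H_+\Pi-H_+\|_F\le2\zeta\|H\|_F$.

Let $L=\Pi H_-\Pi\succeq0$. Since $L\Pi_+=\Pi H_-(\Pi-I)\Pi_+$, the matrix $L$ is within Frobenius distance $2\zeta\|H\|_F$ of $L'=(I-\Pi_+)L(I-\Pi_+)$. So $\Pi H\Pi$ is within $4\zeta\|H\|_F$ of $H_+-L'$, whose positive part is exactly $H_+$. By nonexpansiveness,

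$$
\big\|(\Pi(Z'-\tau I)\Pi)_+-(Z'-\tau I)_+\big\|_F\le4\zeta\|H\|_F+4\nu\|S\|_F .
$$

We have $\beta/s=1/(44\ell)$, and $\|Z'\|_F\le T(\|B\|_F+1)+3\ell r$. Hence some $p,d=\tilde O(1)$ make the right side at most $\delta'/2$. We finish by applying Newton's iteration to $Q^T(Z'-\tau I)Q$. ∎

### 4.4. Cost of the Iterations

By Lemmas 2, 5 and 6 with $\tau=\tau_{-1}$, we can approximate $Y(Z')$ and $\nabla\Phi(Z')$ in $\tilde O(\mathcal M(r))$ operations. The only exception is the first outcome of Lemma 5. By Lemma 2, this outcome can occur only for a trial matrix with $\gamma_\sigma>1$.

The approximations are $I+Q(e^{\Gamma/(2\beta)}-I)Q^T$ and $\beta Q(e^{\Gamma/\beta}-I)Q^T$. Since $\|\Gamma/\beta\|=O(\ell)$, exponentiation magnifies errors by at most $n^{O(1)}$. Taylor polynomials of degree $\tilde O(1)$ suffice, and they preserve positive semidefiniteness.

**Step 1.** Let $X$ be an estimate of $\nabla\Phi(Z)$, and put $G=I+X/\beta$. Since $\delta\le\beta$, we have $-W\preceq G-Y(Z)^2\preceq W$.

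We run the power method on $M=W^{-1/2}GW^{-1/2}$ from a Gaussian vector $g$. By Hölder's inequality, the Rayleigh quotient of $x=M^dg$ is at least

$$
\lambda_{\max}(M)\big(g_1^2/\|g\|^2\big)^{1/(2d)},
$$

where $g_1$ is the component of $g$ along a leading eigenvector. For $d=O(\log(n/\alpha'))$, this is at least $\frac23\lambda_{\max}(M)$ with probability $1-\alpha'$.

If the quotient is at least $10$, the unit vector along $W^{-1/2}x$ is a valid correction. Otherwise $G\preceq15W$, so $Y(Z)^2\preceq16W$.

**Step 2.** We compute $\gamma_\sigma$ to within $1/8$, and call $\sigma$ *low* if the result is at most $7/8$. We call it *high* if the result is larger, or if the first outcome of Lemma 5 occurs. Low values have $\gamma_\sigma\le1$, and high values have $\gamma_\sigma>3/4$.

If $\bar\sigma$ is low, we take it. Otherwise we bisect $[0,\bar\sigma]$, keeping one low end and one high end. Each entry of $V_\sigma$ is a clipped ratio of affine functions of $\sigma$, with denominator at least one. By (7) and (8), the coefficients are $n^{O(1)}$. Hence $Z_\sigma$ has Lipschitz constant $\|B\|_F+n^{O(1)}$ in $\sigma$.

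The map $Y$ has Lipschitz constant $n^{O(1)}$ on $\{Z'\preceq7\beta\ell I\}$. This set contains the ball of radius $\beta$ around any low trial matrix. After $\tilde O(1)$ bisections, the values of $\gamma_\sigma$ at the two ends thus differ by at most $1/4$. We take the low end, where $1/2\le\gamma_\sigma\le1$.

**Steps 3 and 4.** By Lemmas 2, 5 and 6, refreshing level $j$ costs $\tilde O(\mathcal M(r4^j))$. The witness test and the running sums cost $O(\ell n^2)$ per iteration.

**Complexity.** Steps 1, 2 and 4 cost $\tilde O(\mathcal M(r)N/\sqrt r)$ in all. The initial estimate and the inversions that begin the phases cost $\tilde O(n^\omega)$.

Level $j$ accounts for at most $T/2^j$ refreshes and record computations. With $x=r4^j$, their total cost is

$$
\tilde O\big(n^2N\,x^{-1/2}\min\{x,n\}^{\omega-2}\big).
$$

Over $x\ge r$, this expression is largest at $x=r$ or at $x=n$. Summing over the levels and over the decision problems of Section 2.2 gives the main result.

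**Theorem 7.** *Let $A\in\mathbf S^n$, $\rho>0$, $1\le k\le n$, $0<\epsilon\le n\rho$ and $0<\alpha<1$. Put $N=n\rho/\epsilon$ and $r=\min\{n/k,N^{2/3}\}$. With probability at least $1-\alpha$, the method returns $X\in\Delta_n$ and $U\in\mathbf S^n$ satisfying (3). It uses*

$$
\tilde O\Big(\frac{\rho\sqrt{nk}}\epsilon+\Big(\frac{n\rho}\epsilon\Big)^{2/3}\Big)
$$

*iterations and corrections, and*

$$
\tilde O\Big(n^\omega+n^2N\big(r^{\omega-5/2}+n^{\omega-5/2}\big)\Big) \tag{14}
$$

*operations.*

Take $\rho=1$ and $\epsilon\le1$. With classical multiplication, (14) is $\tilde O(n^{7/2}/\epsilon)$. For any $\omega\le5/2$, it is

$$
\tilde O\big(n^{\omega+1/2}k^{5/2-\omega}/\epsilon+n^2(n/\epsilon)^{2(\omega-1)/3}\big),
$$

which is at most $\tilde O(n^3/\epsilon)$. Letting $\omega$ tend to $9/4$, as [4] allows, gives the bound in the abstract.

## 5. Application to the Constrained Relaxation

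We now solve (1), with the $l_1$ constraint satisfied exactly. Let $A\succeq0$ be nonzero and let $2\le k\le n$. (For $k=1$, a largest diagonal entry is optimal.) Put $a=\max_iA_{ii}=\|A\|_\infty$, so that $a\le v\le ka$. Fix $0<\eta\le1/8$.

For a penalty $0<\rho<a$, let $(X_\rho,U_\rho)$ be the output of Theorem 7 with $\epsilon=\eta k\rho$. Then $N=n/(k\eta)$, whatever the value of $\rho$. Since $v\le\lambda_{\max}(A+U_\rho)+k\|U_\rho\|_\infty$, condition (3) gives

$$
v\le\langle A,X_\rho\rangle+\rho(k-\|X_\rho\|_1)+2\eta k\rho. \tag{15}
$$

For $\rho\ge a$, we take $X_\rho=e_ie_i^T$ with $A_{ii}=a$. This also satisfies (15), because $v\le ka$.

We claim that $k\rho\le4v$ whenever $k_1=\|X_\rho\|_1$ exceeds $k$. Indeed, $\lambda_{\max}(A+U_\rho)\ge-\|U_\rho\|_\infty\ge-(1+\eta)\rho$. So (3) gives $\langle A,X_\rho\rangle\ge\rho(k_1-1-2\eta k)$. With $\theta=(k-1)/(k_1-1)$, the matrix $\theta X_\rho+(1-\theta)e_1e_1^T$ is feasible in (1). Hence $v\ge\rho(k-1-2\eta k)\ge k\rho/4$, as claimed.

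Consider the grid $\rho_i=(1+\eta)^i\eta a/k$, up to its first point that is at least $a$. If $\|X_{\rho_0}\|_1\le k$, then $X_{\rho_0}$ is feasible, and (15) shows that its value is at least $(1-2\eta)v$.

Otherwise, binary search finds neighbors $\rho$ and $\rho'=(1+\eta)\rho$ with $\|X_\rho\|_1>k\ge\|X_{\rho'}\|_1$. For the second of these, (15) implies

$$
v\le\langle A,X_{\rho'}\rangle+\rho(k-\|X_{\rho'}\|_1)+4\eta k\rho .
$$

Let $X$ be the convex combination of $X_\rho$ and $X_{\rho'}$ for which the two $l_1$ norms average to $k$. Then $X$ is feasible. Averaging the last inequality with (15) gives

$$
v\le\langle A,X\rangle+4\eta k\rho\le\langle A,X\rangle+16\eta v .
$$

Only logarithmically many penalties are tried. Replacing $\eta$ by $\eta/16$ proves the following.

**Corollary 8.** *Let $A\succeq0$, $2\le k\le n$ and $0<\eta\le1$. With probability at least $1-\alpha$, we can compute a feasible point of (1) with value at least $(1-\eta)v$, at the cost (14) with $N=n/(k\eta)$. With fast matrix multiplication this cost is*

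$$
\Big(n^{9/4}+\frac{n^{11/4}}{k^{3/4}\,\eta}+\frac{n^{17/6}}{(k\eta)^{5/6}}\Big)\,n^{o(1)}\operatorname{polylog}\Big(\frac n{\eta\alpha}\Big).
$$

If all variances are at most one, then $v\le k$. The choice $\eta=\epsilon/k$ then solves (1) to absolute accuracy $\epsilon$ within the bounds of the table in Section 1.
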